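# PAIRWISE AND APPROXIMATE MARKOV PROPERTIES OF NONRECURSIVE CAUSAL MODELS

Claude

*Autonomous unpublished manuscript*

For a chain graph, one conditional independence statement per missing edge generates the global Markov property under the graphoid axioms. We determine, for every reciprocal graph, the least number of pairwise statements that does the same. On $n$ vertices the worst case is of order $2^{n/2}$. This order is already needed for fully directed graphs, even if statements about sets are admitted and derivations may also use composition and all unconditional linear information inequalities. By contrast, Koster's Gibbs factorization shows that polynomially many statements suffice for positive distributions which satisfy them exactly. We determine how fragile this reduction is. For $n$ binary variables and $L^1$ tolerance $2^{-\ell}$, where $4\log_2(60n)\le \ell\le n/\log_2 n$, the number of moral graphs that must be checked to keep every implied independence within $1/2$ is $2^{\Theta(n/\ell)}$ in the worst case. If the finite state spaces are unrestricted, then at any fixed positive accuracy exponentially many marginal entropies can be needed, even when they are chosen adaptively.

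## 1. Introduction

A global Markov property consists of many conditional independence statements, but for the classical types of graph a short list is enough. For undirected graphs [Pearl and Paz (1986)] and chain graphs [Frydenberg (1990)], one statement per missing edge generates the rest under the graphoid axioms. With the composition axiom added, this extends to maximal ribbonless graphs and maximal chain mixed graphs [Sadeghi and Lauritzen (2014) and Lauritzen and Sadeghi (2018)]. For directed acyclic graphs, the usual list of one statement per vertex also works when its members hold only approximately [Kenig (2023)].

Koster (1996) extended the global Markov property to reciprocal graphs, which allow feedback. He set the pairwise and local properties aside as unprofitable, and noted that a missing edge need not yield any independence. His Theorem 3.4 and Corollary 3.6 offer a different economy. For a positive density on $n$ variables, it is enough to verify a lattice condition together with the Markov property on at most $n$ anterior sets. Spirtes (1995) showed that the usual local and global properties differ for cyclic graphs. Forré and Mooij (2017) studied pairwise and local properties that range over all ancestral subgraphs, and Meek and Sadeghi (2026) characterized the graphs in which every missing edge has a separating set. We know of no earlier lower bound on the length of a generating list that is due to feedback.

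Our results fall into two parts. The first concerns derivations. We attach to each reciprocal graph $G$ a combinatorial number $N(G)$ and give $N(G)$ pairwise statements that generate its Markov property under the graphoid axioms (Theorem 3.1). No shorter list of pairwise statements does so, even with the help of composition and of every inference rule that tolerates small errors uniformly over finite state spaces (Theorem 4.4). The largest value of $N(G)$ on $n$ vertices is of order $2^{n/2}$. These bounds do not concern exact logical implication among positive distributions, for which $O(n^3)$ statements suffice. They show that Koster's reduction is out of reach of all the rules just mentioned, and that doing without it has an exponential cost.

The second part asks how much of the reduction survives small errors. We prove a quantitative version of it for finite state spaces, without positivity (Theorem 5.3). For binary variables, and in the range of tolerances given above, the number of moral graphs it uses is optimal in the worst case up to a constant factor in the exponent (Theorem 5.4).

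The closest earlier work comes from information theory. For two feedback loops with common inputs, Koster's reduction follows from the conditional information inequality of Zhang and Yeung (1997). Kaced and Romashchenko (2013) showed that this inequality follows from no unconditional one, using a line and a parabola that meet in two points. Our lower bounds combine their configuration with additive secret sharing. This places the failure at any one prescribed subset of many loops.

Section 2 contains the graph theory, Section 3 the pairwise property and Section 4 its optimality. Section 5 treats approximate Markov properties, and Section 6 treats adaptive procedures based on entropies. Section 7 lists some open questions.

## 2. Reciprocal graphs and silent colliders

We use the terminology of Koster (1996). A graph $G$ has a set $V$ of $n$ vertices, and its edges are lines $\alpha-\beta$ and arrows $\alpha\to\beta$. Opposite arrows may both be present. A *path* follows lines in either direction and arrows forward. For $a\subseteq V$, the set $\operatorname{an}(a)$ consists of $a$ and all vertices having a path to $a$. The *boundary* $\operatorname{bd}(a)$ consists of the vertices outside $a$ having a path of length one to $a$. A set is *anterior* if its boundary is empty. Unions and intersections of anterior sets are anterior.

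The *path components* are the connected components formed by the lines. The *cycle components* are the classes of vertices that can reach one another by paths. Every cycle component is a union of path components, and every anterior set is a union of cycle components. Throughout, $G$ is *reciprocal*: no arrow has both ends in one path component. We fix a listing $K_1,\dots,K_r$ of the cycle components such that every $V_i=K_1\cup\dots\cup K_i$ is anterior, and put $V_0=\varnothing$.

For an anterior set $e$, the *moral graph* $M_e$ is an undirected graph on $e$. Two vertices are adjacent in it if they are joined in $G$, or if both lie in $\operatorname{bd}(u)$ for a path component $u\subseteq e$. We write $M_e-c$ for this graph with the vertices of $c$ removed.

**LEMMA 2.1.** *Let $e$ be an anterior set and $K$ a cycle component.*

(i) *If $e'\subseteq e$ is anterior, then $M_{e'}$ is a subgraph of $M_e$. One can pass from $e'$ to $e$ through anterior sets, adding one cycle component at a time.*

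(ii) *If $K\subseteq e$, then $K$ is connected in $M_e$, and each vertex of $\operatorname{bd}(K)$ has a neighbor in $K$.*

(iii) *If $K\cap e=\varnothing$ and $e\cup K$ is anterior, then all neighbors of $K$ in $M_{e\cup K}$ lie in $K\cup\operatorname{bd}(K)$.*

PROOF. For (i), use the definition and the sets $e'\cup(e\cap V_i)$. For (ii), note that a path between vertices of $K$ stays in $K$. In (iii), an edge of $G$ between $e$ and $K$ must be an arrow into $K$. Also, a path component $u\subseteq e\cup K$ whose boundary meets $K$ cannot lie in $e$. Thus $u\subseteq K$ and $\operatorname{bd}(u)\subseteq K\cup\operatorname{bd}(K)$. □

A *statement* is a triple $\langle a,b|c\rangle$ of disjoint subsets of $V$, identified with $\langle b,a|c\rangle$. It is *pairwise* if $a$ and $b$ are singletons. Let $\mathcal I(G)$ be the set of statements for which $c$ separates $a$ from $b$ in $M_{\operatorname{an}(a\cup b\cup c)}$. A distribution of $(X_\alpha)_{\alpha\in V}$ is *$G$-Markov* if $X_a\perp X_b\mid X_c$ for all statements in $\mathcal I(G)$.

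We consider the following rules:

- *semigraphoid:* $\langle a,b\cup d|c\rangle$ holds if and only if $\langle a,b|c\rangle$ and $\langle a,d|b\cup c\rangle$ hold;
- *intersection:* $\langle a,b|c\cup d\rangle$ and $\langle a,d|b\cup c\rangle$ give $\langle a,b\cup d|c\rangle$;
- *composition:* $\langle a,b|c\rangle$ and $\langle a,d|c\rangle$ give $\langle a,b\cup d|c\rangle$.

The first two are the *graphoid axioms*. Statements with $a$ or $b$ empty are always granted.

**LEMMA 2.2.** *The set $\mathcal I(G)$ is closed under intersection and composition.*

PROOF. The three statements in the intersection rule refer to the same moral graph. A path from $a$ to $b\cup d$ avoiding $c$, stopped at its first vertex in $b\cup d$, would contradict a premise.

For composition, put $e_0=\operatorname{an}(a\cup c)$, $e_1=e_0\cup\operatorname{an}(b)$ and $e_2=e_0\cup\operatorname{an}(d)$. Let $R$ be the set of vertices connected to $a$ in $M_{e_0}-c$. By the premises, $R$ misses $b\cup d$.

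Each vertex of $e_1\setminus e_0$ has a path to $b$ which never enters $e_0$, and so avoids $c$. An edge of $M_{e_1}-c$ that is absent from $M_{e_0}$ either has an end in $e_1\setminus e_0$, or has both ends in the boundary of a path component inside $e_1\setminus e_0$. In either case its ends are connected to $b$ in $M_{e_1}-c$, so neither is in $R$. Hence no edge of $M_{e_1}-c$ leaves $R$, and the same holds for $e_2$. Since $M_{e_1\cup e_2}=M_{e_1}\cup M_{e_2}$, the conclusion follows. □

Call a pair $\{\alpha,\beta\}$ *separable* if it is nonadjacent in $M_{\operatorname{an}(\{\alpha,\beta\})}$. A cycle component $K$ is a *silent collider* of the pair if $\alpha,\beta\in\operatorname{bd}(K)$ and yet the pair is nonadjacent in $M_{\operatorname{an}(K)}$. A silent collider cannot be a single path component, so it has at least two vertices.

A set $\mathcal S$ of silent colliders of a pair is *closed* if, along with each $K\in\mathcal S$, it contains every silent collider of that pair lying in $\operatorname{an}(K)$. A *type* $\tau=(\{\alpha,\beta\},\mathcal S)$ consists of a separable pair and a closed, possibly empty, set of its silent colliders. We define
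$$N(G)=\text{the number of types of }G.$$

A statement $\langle a,b|c\rangle\in\mathcal I(G)$ *has type* $\tau$ if one of $\alpha,\beta$ lies in $a$, the other lies in $b$, and $\mathcal S$ is the set of silent colliders of the pair that meet $c$.

To single out one statement of each type, let $i$ be least with $\alpha,\beta\in V_i$, and put
$$e_\tau=V_i\cup\bigcup_{K\in\mathcal S}\operatorname{an}(K),\qquad \sigma_\tau=\langle\alpha,\beta\,|\,e_\tau\setminus\{\alpha,\beta\}\rangle .$$

**LEMMA 2.3.** (i) *The pair $\{\alpha,\beta\}$ is nonadjacent in $M_{e_\tau}$, and its silent colliders inside $e_\tau$ are the members of $\mathcal S$. Thus $\sigma_\tau$ belongs to $\mathcal I(G)$ and has type $\tau$.*

(ii) *Let $\langle a,b|c\rangle\in\mathcal I(G)$, $\alpha\in a$ and $\beta\in b$. A silent collider of $\{\alpha,\beta\}$ meets $c$ if and only if it lies in $\operatorname{an}(a\cup b\cup c)$. The statement has exactly one type with this pair.*

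PROOF. (i) Say $\beta\in K_i$. No subset of $V_{i-1}$ has $\beta$ in its boundary. Hence $V_i$ contains no silent collider of the pair, and the second assertion follows because $\mathcal S$ is closed. Likewise, a path component $u\subseteq e_\tau$ with $\alpha,\beta\in\operatorname{bd}(u)$ would lie in $K_i\subseteq\operatorname{an}(\beta)$, or in $\operatorname{an}(K)$ for some $K\in\mathcal S$. The first possibility contradicts separability, and the second contradicts silence.

(ii) A cycle component meeting $c$ lies in $\operatorname{an}(c)$. A silent collider inside $\operatorname{an}(a\cup b\cup c)$ that missed $c$ would connect $\alpha$ to $\beta$, by Lemma 2.1(ii). Finally, the pair is separable by Lemma 2.1(i), and the silent colliders inside an anterior set form a closed set. □

In a chain graph the separable pairs are the missing edges and there are no silent colliders. There $N(G)$ is the number of missing edges.

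**EXAMPLE 1.** Let $G_m$ have $2m+2$ vertices and the arrows
$$\alpha\to\gamma_i\rightleftarrows\gamma_i'\leftarrow\beta,\qquad i=1,\dots,m.$$
It is the graph of a simultaneous equations system in which two uncorrelated exogenous variables drive $m$ feedback loops. The graph $G_1$ is Example 3 of Koster (1996).

In any moral graph containing the loop $\{\gamma_i,\gamma_i'\}$, both of its vertices are adjacent to both $\alpha$ and $\beta$. The nontrivial members of $\mathcal I(G_m)$ are therefore of two kinds:

(a) $\langle\alpha,\beta|c\rangle$, where $c$ is a union of loops;

(b) $\langle a,b|c\rangle$, where $\alpha,\beta\in c$ and no loop meets both $a$ and $b$.

Every loop is a silent collider of $\{\alpha,\beta\}$, and every set of loops is closed. Thus this pair has $2^m$ types, and $N(G_m)=2^m+2m(m-1)$.

**PROPOSITION 2.4.** *Every reciprocal graph on $n$ vertices satisfies $N(G)<6\cdot2^{n/2}$.*

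PROOF. Number the vertices in an order compatible with $K_1,\dots,K_r$. If the later vertex of a pair has number $j$, its silent colliders are disjoint subsets of $\{j+1,\dots,n\}$, each of size at least two. Hence
$$N(G)\le\sum_{j\ge2}(j-1)2^{(n-j)/2}=(3+2\sqrt2)\,2^{n/2}.\qquad\square$$

## 3. A pairwise Markov property for reciprocal graphs

We use the theorem of Pearl and Paz (1986) in the following form [cf. Lauritzen (1996), Theorem 3.7]. For an undirected graph on a set $e$, the statements $\langle\alpha,\beta|e\setminus\{\alpha,\beta\}\rangle$ for its nonadjacent pairs generate all its separation statements under the graphoid axioms.

**THEOREM 3.1.** *Every member of $\mathcal I(G)$ can be derived from the $N(G)$ statements $\sigma_\tau$ by the graphoid axioms. In particular, a distribution that obeys intersection is $G$-Markov if and only if it satisfies all the $\sigma_\tau$.*

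PROOF. Let $\mathcal J$ be the set of derivable statements. There are four steps.

1\. Let $\alpha\in V_{i-1}\setminus\operatorname{bd}(K_i)$ and $\beta\in K_i$. By Lemma 2.1, the pair is separable. Its type with $\mathcal S=\varnothing$ supplies $\langle\alpha,\beta|V_i\setminus\{\alpha,\beta\}\rangle$. Apply the Pearl–Paz theorem to the graph on $V_i$ whose nonadjacent pairs are just these. We obtain
$$\langle K_i,\,V_{i-1}\setminus\operatorname{bd}(K_i)\,|\,\operatorname{bd}(K_i)\rangle\in\mathcal J.\tag{3.1}$$

2\. Suppose $K=K_i$ is disjoint from $e$, and both $e$ and $e\cup K$ are anterior. We claim that
$$\langle K,\,e\setminus\operatorname{bd}(K)\,|\,\operatorname{bd}(K)\rangle\in\mathcal J.\tag{3.2}$$
The argument is the standard one for acyclic graphs [cf. Lauritzen, Dawid, Larsen and Leimer (1990)]. For $j\ge i$ put $e_j=V_{i-1}\cup(e\cap V_j)$. We prove (3.2) with $e_j$ in place of $e$ by induction on $j$. The case $j=i$ is (3.1).

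If $e_j\ne e_{j-1}$, then $K_j\subseteq e$ and $\operatorname{bd}(K_j)\subseteq e_{j-1}\subseteq V_{j-1}\setminus K$. So (3.1) for $K_j$ gives $\langle K,K_j|e_{j-1}\rangle\in\mathcal J$, and the semigraphoid rule completes the step. Since $e\subseteq e_r$, (3.2) follows.

3\. With $e$ and $K$ as in step 2, let $\alpha,\beta\in e$, not both in $\operatorname{bd}(K)$, and put $c=e\setminus\{\alpha,\beta\}$. Then
$$\langle\alpha,\beta|c\rangle\in\mathcal J\iff\langle\alpha,\beta|c\cup K\rangle\in\mathcal J.\tag{3.3}$$
Indeed, say $\beta\notin\operatorname{bd}(K)$. By (3.2), $\langle\beta,K|c\cup\{\alpha\}\rangle\in\mathcal J$. Together with either side of (3.3), this gives $\langle\beta,K\cup\{\alpha\}|c\rangle$. For the left side use the semigraphoid rule, and for the right side use intersection. The resulting statement yields both sides.

4\. Let $e$ be anterior and let $\alpha,\beta$ be nonadjacent in $M_e$. Let $\mathcal S$ consist of the silent colliders of the pair inside $e$, and let $\tau=(\{\alpha,\beta\},\mathcal S)$. Both $e$ and $e_\tau$ contain
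$$e'=\operatorname{an}(\{\alpha,\beta\})\cup\bigcup_{K\in\mathcal S}\operatorname{an}(K).$$
The pair is nonadjacent in both $M_e$ and $M_{e_\tau}$. So any cycle component of $e$ or $e_\tau$ with $\alpha$ and $\beta$ in its boundary is silent, belongs to $\mathcal S$, and lies in $e'$.

By Lemma 2.1(i) we may therefore use (3.3) repeatedly, descending from $e_\tau$ to $e'$ and then ascending to $e$. This turns $\sigma_\tau$ into $\langle\alpha,\beta|e\setminus\{\alpha,\beta\}\rangle$. The Pearl–Paz theorem now gives every separation statement of $M_e$. □

## 4. Optimality of the pairwise property

A distribution is *finite* if it is defined on a product of finite sets, and *positive* if every point of that product has positive probability. Let $p_a$ denote the mass function of $X_a$, and let $\|\cdot\|$ be the sum of absolute values. A quotient with denominator zero is read as zero.

We measure the failure of $\sigma=\langle a,b|c\rangle$ by the conditional mutual information $I_P(\sigma)=I(X_a;X_b|X_c)$, with natural logarithms, and by the *defect*
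$$\Delta_P(\sigma)=\Bigl\|p_{a\cup b\cup c}-\frac{p_{a\cup c}\,p_{b\cup c}}{p_c}\Bigr\|.$$
Both vanish exactly when $\sigma$ holds, and both are continuous in $P$ on a fixed state space. The defect is at most $2$ and does not increase when $a$ or $b$ shrinks. Pinsker's inequality gives $\Delta_P(\sigma)^2\le2I_P(\sigma)$.

A rule with premises $\sigma_1,\dots,\sigma_k$ and conclusion $\sigma$ is *robust* if for each $\delta>0$ there is $\varepsilon>0$ such that
$$\max_j I_P(\sigma_j)\le\varepsilon\quad\Longrightarrow\quad\Delta_P(\sigma)\le\delta$$
for all positive finite $P$.

Any universally valid inequality $I_P(\sigma)\le\lambda\sum_jI_P(\sigma_j)$ yields a robust rule; these are the relaxations of Kenig and Suciu (2022). The semigraphoid rule is robust by the chain rule. By Farkas' lemma, so is every implication that follows from finitely many unconditional linear entropy inequalities, whether of Shannon type or not. We call a rule *admissible* if it is robust or is an instance of intersection or composition.

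The following lemma is the source of all our lower bounds. The recovery of two points from a chord of a parabola is adapted from Kaced and Romashchenko (2013). Splitting a value into random summands is the usual additive secret sharing [cf. Karnin, Greene and Hellman (1983)].

**LEMMA 4.1.** *Let $S\subseteq\{1,\dots,m\}$ and let $q$ be a prime power. There are finite random variables $U,W,Y_1,\dots,Y_m$ with the following properties.*

(i) *Each $Y_i$ is a function of $(U,W)$ and takes at most $q^2$ values. Each of $U,W$ takes at most $q^{\max(1,|S|)}$ values.*

(ii) *For every $R\ne S$, the statement $U\perp W\mid Y_R$ has information and defect at most $2/q$.*

(iii) *The statement $U\perp W\mid Y_S$ has defect $1$.*

PROOF. If $S=\varnothing$, let all the variables equal one fair bit.

Otherwise let $(\xi,\eta)$ be uniform on the ordered pairs of distinct elements of the field $\mathbb F_q$. Given this pair, choose vectors $(\xi_i)_{i\in S}$ and $(\eta_i)_{i\in S}$ independently and uniformly, subject to
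$$\sum_{i\in S}\xi_i=\xi^2,\qquad\sum_{i\in S}\eta_i=\eta^2 .$$
Put $U=(\xi,(\xi_i)_{i\in S})$ and $W=(\eta,(\eta_i)_{i\in S})$. For $i\in S$, let $Y_i$ be the polynomial of degree at most one with
$$Y_i(\xi)=\xi_i,\qquad Y_i(\eta)=\eta_i .$$
For $i\notin S$, let $Y_i=\xi$. Then (i) holds.

Given $(\xi,\eta)$, observing $Y_R$ amounts to observing $\xi_i$ and $\eta_i$ for $i\in R\cap S$. So $U$ and $W$ are independent given $(\xi,\eta,Y_R)$. The conditional law of $U$ depends only on $(\xi,Y_R)$, and that of $W$ only on $(\eta,Y_R)$. As $U$ contains $\xi$ and $W$ contains $\eta$, the information and defect of $U\perp W\mid Y_R$ equal those of $\xi\perp\eta\mid Y_R$. There are three cases.

If $R\not\subseteq S$, then $Y_R$ determines $\xi$, and both quantities are zero.

If $R$ is a proper subset of $S$, then the $\xi_i,\eta_i$ with $i\in R$ are independent and uniform given $(\xi,\eta)$. Hence $Y_R$ is independent of $(\xi,\eta)$. The information is $\log(q/(q-1))\le2/q$, and the defect is $2/q$.

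If $R=S$, the polynomial identity
$$x^2-\sum_{i\in S}Y_i(x)=(x-\xi)(x-\eta)$$
shows that $Y_S$ determines the set $\{\xi,\eta\}$. Exchanging $U$ and $W$ preserves their joint law and fixes $Y_S$. The two orders of the set are therefore equally likely, and the defect is $1$. □

**PROPOSITION 4.2.** *For every type $\tau$ of $G$ and every $\varepsilon>0$ there is a positive finite distribution $P$ such that $\Delta_P(\sigma)\ge1-\varepsilon$ for all statements of type $\tau$, while $I_P(\sigma)\le\varepsilon$ for all other statements in $\mathcal I(G)$.*

PROOF. Let $\tau=(\{\alpha,\beta\},\mathcal S)$. List the silent colliders of the pair as $C_1,\dots,C_m$, and let $S$ index those in $\mathcal S$. Apply Lemma 4.1 with $2/q<\varepsilon$. Put $X_\alpha=U$, $X_\beta=W$ and $X_\gamma=Y_i$ for all $\gamma\in C_i$. Let the remaining variables be constant.

Take $\sigma=\langle a,b|c\rangle\in\mathcal I(G)$ and $e=\operatorname{an}(a\cup b\cup c)$. Call one of the sets $\{\alpha\},\{\beta\},C_1,\dots,C_m$ *free* if it lies in $e\setminus c$. Given $X_c$, only the variables on free sets can vary within $X_e$.

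If $\alpha,\beta\in c$, then $X_c$ determines everything and $I_P(\sigma)=0$. Assume this is not the case. By Lemma 2.1(ii), a free $C_i$ is connected in $M_e-c$ to each of $\alpha,\beta$ that lies outside $c$. So if some $C_i$ is free, all free sets lie in one component of $M_e-c$. This component misses $a$ or $b$, and again $I_P(\sigma)=0$.

If no $C_i$ is free, then $I_P(\sigma)=0$ unless one of $\alpha,\beta$ is in $a$ and the other is in $b$. In that case $\sigma$ has the information and defect of $U\perp W\mid Y_R$, where $R$ indexes the $C_i$ meeting $c$. The statements of type $\tau$ are exactly those in this last case with $R=S$.

Lemma 4.1 now gives the bounds with room to spare. Mixing in a sufficiently small multiple of the uniform distribution makes $P$ positive. □

We must also exclude detours through statements outside $\mathcal I(G)$. For this we adapt the parity construction of Geiger and Pearl (1990).

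**LEMMA 4.3.** *Every statement outside $\mathcal I(G)$ fails for some finite $G$-Markov distribution.*

PROOF. Let the statement be $\langle a,b|c\rangle$ and put $e=\operatorname{an}(a\cup b\cup c)$. Take a shortest path from $a$ to $b$ in $M_e-c$. Cut it into segments $\pi_0,\dots,\pi_k$ at the steps that are not edges of $G$. The step between $\pi_{j-1}$ and $\pi_j$ has both ends in $\operatorname{bd}(u_j)$ for some path component $u_j\subseteq e$. Put $D_j=\{\gamma:u_j\subseteq\operatorname{an}(\gamma)\}$.

Let $\xi_0,\dots,\xi_k$ be independent fair bits, and let $\eta_j=\xi_{j-1}+\xi_j$ modulo 2. Give $\xi_j$ the *carrier* $\pi_j$, and give $\eta_j$ the carrier $D_j$. Let $X_\gamma$ be the list of bits whose carriers contain $\gamma$.

Every $D_j$ meets $a\cup b\cup c$, and $\xi_0+\xi_k=\sum_j\eta_j$. Hence the fair bit
$$\xi_0+\sum_{j:\,D_j\cap a\ne\varnothing}\eta_j$$
is a function of $X_a$ and also of $X_{b\cup c}$. It is independent of $X_c$, which lists only $\eta$'s. So the statement fails.

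To prove the Markov property, let $\langle a',b'|c'\rangle\in\mathcal I(G)$ and $e'=\operatorname{an}(a'\cup b'\cup c')$. We first show that each carrier meets $e'$ in a set that is empty or connected in $M_{e'}$. For $D_j$ this holds because a path from $u_j$ to a vertex of $D_j\cap e'$ stays in that set.

Suppose a segment left $e'$ and later returned. Choose an edge of $G$ for each of its steps. Since $e'$ is anterior, the excursion starts with a forward arrow and ends with a backward arrow. It thus contains a part $\gamma\to\cdot-\cdots-\cdot\leftarrow\gamma'$, possibly with no lines. As $G$ is reciprocal, $\gamma$ and $\gamma'$ lie in the boundary of one path component of $e$. They are adjacent in $M_e$, contradicting the choice of a shortest path.

Call a bit *present* if its carrier meets $e'$. If $\eta_j$ is present, then $u_j\cup\operatorname{bd}(u_j)\subseteq e'$. In that case $\xi_{j-1}$ and $\xi_j$ are present, and any two of the three carriers are joined by an edge of $M_{e'}$. The present bits are uniformly distributed on the solutions of the equations $\xi_{j-1}+\xi_j+\eta_j=0$, one for each present $\eta_j$.

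Conditioning on $X_{c'}$ fixes the bits whose carriers meet $c'$. Every other present bit belongs to a single component of $M_{e'}-c'$, and two such bits in the same equation belong to the same component. The components are therefore conditionally independent, and $\langle a',b'|c'\rangle$ holds. □

Call $\mathcal L\subseteq\mathcal I(G)$ a *generating list* if all of $\mathcal I(G)$ can be derived from it by admissible rules.

**THEOREM 4.4.** *For every reciprocal graph $G$, a generating list contains a statement of each type. Consequently:*

(i) *the least size of a generating list of pairwise statements is exactly $N(G)$, and the same is true if only the graphoid axioms are allowed;*

(ii) *a generating list of arbitrary statements has at least as many members as any one pair has types.*

PROOF. Fix a type $\tau$, and let $\mathcal J$ consist of the members of $\mathcal I(G)$ that do not have type $\tau$. Since $\sigma_\tau\notin\mathcal J$, it suffices to show that $\mathcal J$ is closed under admissible rules.

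Consider a robust rule with premises in $\mathcal J$. By continuity, its conclusion holds for every finite distribution that satisfies the premises exactly. By Lemma 4.3, the conclusion is in $\mathcal I(G)$. By Proposition 4.2, it cannot have type $\tau$.

Next consider intersection or composition, with premises in $\mathcal J$. The conclusion $\langle a,b\cup d|c\rangle$ is in $\mathcal I(G)$ by Lemma 2.2. Suppose it has type $\tau$. After relabeling, $\alpha\in a$ and $\beta\in b$. For composition, the premise $\langle a,b|c\rangle$ has the same conditioning set, so it has type $\tau$. For intersection, the premise $\langle a,b|c\cup d\rangle$ has the same anterior set, so it has type $\tau$ by Lemma 2.3(ii). Both are contradictions.

By Lemma 2.3(ii), a statement has at most one type with a given pair. This gives (ii) and the lower bound in (i). The upper bound is Theorem 3.1. □

**COROLLARY 4.5.** *Every reciprocal graph on $n\ge2$ vertices has a generating list of fewer than $6\cdot2^{n/2}$ pairwise statements. Some fully directed graph on $n$ vertices has no generating list, pairwise or otherwise, with fewer than $2^{\lfloor n/2\rfloor-1}$ members.*

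PROOF. Use Proposition 2.4 and Example 1, adding an isolated vertex if $n$ is odd. □

**EXAMPLE 1 (Continued).** Write $U,W$ for the exogenous variables of $G_2$ and $Y_1,Y_2$ for its loops. Corollary 3.6 of Koster (1996) shows that, for positive densities,
$$U\perp W,\quad U\perp W\mid Y_1,\quad U\perp W\mid Y_2,\quad Y_1\perp Y_2\mid(U,W)$$
imply $U\perp W\mid(Y_1,Y_2)$. For finite distributions, the four premises give
$$I(U;W|Y_1,Y_2)=I(Y_1;Y_2)-I(Y_1;Y_2|U)-I(Y_1;Y_2|W).$$
Zhang and Yeung (1997) proved that the right side is nonpositive under the first two premises. See Spohn (1994) and Studený (2021) for implications of this kind. Theorem 4.4 shows that with admissible rules none of the $2^m$ statements of kind (a) for $G_m$ follows from the rest of $\mathcal I(G_m)$.

## 5. Approximate Markov properties

For an anterior set $e$, let $\Delta_P(e)$ be the largest defect of a statement $\langle a,b|c\rangle$ such that $a\cup b\cup c=e$ and $M_e$ has no edge between $a$ and $b$. Put
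$$\Delta_P(G)=\max_{e\text{ anterior}}\Delta_P(e)=\max_{\sigma\in\mathcal I(G)}\Delta_P(\sigma).$$
The maxima agree because separated sets can be enlarged to unions of components of $M_e-c$ that together cover $e\setminus c$. We ask for how many anterior sets $\Delta_P(e)$ must be checked in order to control $\Delta_P(G)$.

Given a statement $\langle a,b|c\rangle$, call a function *split* if it has the form $f(x_{a\cup c})g(x_{b\cup c})$ with $f,g\ge0$. Products of split functions are split.

**LEMMA 5.1.** *If $w$ is split, then $\Delta_P(\langle a,b|c\rangle)\le6\|p_{a\cup b\cup c}-w\|$.*

PROOF. Fix $x_c$ and regard $p_{a\cup b\cup c}$ and $w$ as matrices, with totals $s,s'$ and distance $t$. If $ss'=0$, the contribution of $x_c$ to the defect is at most $2s\le2t$.

Otherwise $|s-s'|\le t$, so the normalized matrices are within $2t/s$ of each other. The products of their marginals are then within $4t/s$. The normalized $w$ equals the product of its marginals, so the contribution is at most $6t$. □

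**LEMMA 5.2.** *Let $\nu=\nu_1\times\nu_2$ be a product probability on a finite set. Let $h(x,y)$ be a real matrix of rank at most $t$, with $E_\nu|h|=\delta$. There are functions $f,g\ge0$, each of mean at most $\sqrt{t\delta}$, such that $|h(x,y)|\le f(x)g(y)$ on the support of $\nu$.*

PROOF. Restrict to the support and assume $\delta>0$, the other case being trivial. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one [Lindenstrauss and Tzafriri (1977)]. Take such a basis $(v_j)$ for the row space of $h$, with the norm of $L^1(\nu_2)$. Then
$$|h(x,y)|\le E_{\nu_2}|h(x,\cdot)|\cdot\sum_j|v_j(y)|.$$
The first factor has mean $\delta$, and the second has mean at most $t$. Multiply them by $\sqrt{t/\delta}$ and $\sqrt{\delta/t}$, respectively. □

Fix finite state spaces and a number $L\ge1$. Call a cycle component $K$ *large* if $X_K$ has more than $L$ states. Let $\mathcal D_L$ consist of the anterior sets
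$$V_i,\qquad\operatorname{an}(K_i),\qquad\operatorname{an}(K_i)\setminus K_i\qquad(1\le i\le r),$$
together with the sets $\operatorname{an}(a)$, where $a$ is any union of large components.

**THEOREM 5.3.** *Let $G$ be a reciprocal graph on $n$ vertices and $P$ a finite distribution. If $\Delta_P(d)\le\delta$ for all $d\in\mathcal D_L$, then*
$$\Delta_P(G)\le30\,n\sqrt{L\delta}.$$

PROOF. Fix an anterior set $e=a\cup b\cup c$, with $a,b,c$ disjoint and no edge of $M_e$ between $a$ and $b$. We will approximate $p_e$ by a split function. For anterior $d\subseteq e$ define the split mass function
$$\pi_d=p_{(a\cup c)\cap d}\;p_{(b\cup c)\cap d}\,/\,p_{c\cap d}.$$
Lemma 2.1(i) gives $\|p_d-\pi_d\|\le\Delta_P(d)$.

1\. Let $\theta_K$ be a version of the conditional mass function of $X_K$ given $X_{\operatorname{bd}(K)}$, and put $p^*=\prod_K\theta_K$. By Lemma 2.1(iii),
$$\|p_{V_i}-p_{V_{i-1}}\theta_{K_i}\|\le\Delta_P(V_i)\le\delta.$$
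Telescoping gives $\|p-p^*\|\le n\delta$. The same bound holds for all marginals, and $p_d^*=\prod_{K\subseteq d}\theta_K$ for anterior $d$.

2\. Let $K\subseteq e$ be a component that is not large. Put $d=\operatorname{an}(K)$ and $d'=d\setminus K$. We construct a split function $\kappa_K(x_d)$ such that
$$\sum_{x_K}\kappa_K\le1\ \text{ everywhere},\qquad\|p_d-p_{d'}\kappa_K\|\le4\delta+4\sqrt{L\delta}.\tag{5.1}$$
Start with the split function
$$\varphi=\frac{p_{(a\cup c)\cap d}}{p_{(a\cup c)\cap d'}}\cdot\frac{p_{(b\cup c)\cap d}}{p_{(b\cup c)\cap d'}}\cdot\frac{p_{c\cap d'}}{p_{c\cap d}} .$$
It vanishes where $\pi_{d'}$ does, and $\pi_{d'}\varphi=\pi_d$. Put $\rho=\sum_{x_K}\varphi$, and let $E$ denote expectation under $\pi_{d'}$. Then
$$E|\rho-1|=\Bigl\|\sum_{x_K}\pi_d-\pi_{d'}\Bigr\|\le2\delta .$$

For fixed $x_{c\cap d'}$, the matrix $\rho-1$, indexed by $(x_{a\cap d'},x_{b\cap d'})$, has rank at most $L+1\le2L$. The conditional law of its two indices under $\pi_{d'}$ is a product. Apply Lemma 5.2 for each $x_{c\cap d'}$, and then Jensen's inequality. We obtain nonnegative functions $f(x_{(a\cup c)\cap d'})$ and $g(x_{(b\cup c)\cap d'})$, extended by zero where necessary, with
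$$\rho\le1+fg,\qquad Ef\le2\sqrt{L\delta},\qquad Eg\le2\sqrt{L\delta}.$$

Set $\kappa_K=\varphi/((1+f)(1+g))$. This function is split and satisfies the first part of (5.1). Since $0\le1-1/((1+f)(1+g))\le\min(1,f+g)$, we have
$$\|\pi_d-\pi_{d'}\kappa_K\|\le E|\rho-1|+Ef+Eg\le2\delta+4\sqrt{L\delta}.$$
Replacing $\pi_d$ by $p_d$ and $\pi_{d'}$ by $p_{d'}$ costs at most $2\delta$ more, which proves (5.1). Together with step 1, it gives
$$\|p^*_{d'}(\theta_K-\kappa_K)\|\le(2n+4)\delta+4\sqrt{L\delta}.\tag{5.2}$$

3\. Let $e_0\in\mathcal D_L$ be the smallest anterior set containing all large components of $e$. Pass from $e_0$ to $e$ through anterior sets $e_0\subset e_1\subset\dots\subset e_k=e$, adding one component at a time. None of the added components is large. Write $\theta_j,\kappa_j$ for the functions belonging to the $j$th one.

The function $w=\pi_{e_0}\kappa_1\cdots\kappa_k$ is split, and
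$$p_e^*-w=(p^*_{e_0}-\pi_{e_0})\kappa_1\cdots\kappa_k+\sum_{j=1}^kp^*_{e_{j-1}}(\theta_j-\kappa_j)\,\kappa_{j+1}\cdots\kappa_k .$$
By the first part of (5.1), the trailing factors can be summed out in reverse order, each contributing a factor of at most one. Step 1 and (5.2) then give
$$\|p_e-w\|\le n\delta+(n+1)\delta+n\bigl((2n+4)\delta+4\sqrt{L\delta}\bigr)\le9z^2+4z,$$
where $z=n\sqrt{L\delta}$. By Lemma 5.1, the defect is at most $54z^2+24z$. This is at most $30z$ when $z\le1/15$. For larger $z$ use the bound $2$. □

**REMARK 5.1.** Take $\delta=0$, and take $L$ so that no component is large. Then at most $3n$ moral graphs determine whether a finite distribution is $G$-Markov. For positive distributions the Pearl–Paz theorem reduces the check to at most $3n\binom n2$ pairwise statements. This exact reduction is essentially Corollary 3.6 of Koster (1996), and it should be compared with Corollary 4.5.

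Now let all variables be binary, and let $\ell$ be a positive integer. Say that a family $\mathcal D$ of anterior sets *certifies $G$ at tolerance $2^{-\ell}$* if, for every positive binary distribution,
$$\Delta_P(d)\le2^{-\ell}\ \text{ for all }d\in\mathcal D\quad\Longrightarrow\quad\Delta_P(G)\le\tfrac12 .$$
Let $T(n,\ell)$ be the least size of such a family, maximized over reciprocal graphs on $n$ vertices.

**THEOREM 5.4.** (i) *If $\ell\ge4\log_2(60n)$, then $T(n,\ell)\le3n+2^{2n/\ell}$.*

(ii) *If $n\ge4\ell+16$, then $T(n,\ell)\ge2^{\lfloor n/(4\ell+16)\rfloor}$, and a fully directed graph witnesses this bound.*

*Hence $T(n,\ell)=2^{\Theta(n/\ell)}$ for $4\log_2(60n)\le\ell\le n/\log_2n$.*

PROOF. (i) Take $L=2^{\ell/2}$. A large component has more than $\ell/2$ vertices, so $|\mathcal D_L|\le3n+2^{2n/\ell}$. Theorem 5.3 gives $\Delta_P(G)\le30n2^{-\ell/4}\le1/2$.

(ii) Put $k=\ell+4$ and $m=\lfloor n/(4k)\rfloor$. Divide the vertices into blocks $C_1,\dots,C_m$ of size $2k$, a block $B$ of size $mk$, and a block $A$ of size $n-3mk\ge mk$. Draw all possible arrows within each block. Choose distinct $\gamma_i,\gamma_i'\in C_i$, and draw arrows from every vertex of $A$ to $\gamma_i$ and from every vertex of $B$ to $\gamma_i'$.

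The anterior sets are $\varnothing$, $A$, $B$ and the sets
$$e_R=A\cup B\cup\bigcup_{i\in R}C_i,\qquad R\subseteq\{1,\dots,m\}.$$
The first three have complete moral graphs. In $M_{e_R}$, the nonadjacent pairs are those between $A$ and $B$ and those between different $C_i$.

Fix $S$ and apply Lemma 4.1 with $q=2^k$. Encode $U$, $W$ and $Y_i$ injectively in the bits of $A$, $B$ and $C_i$, respectively. Then $\Delta_P(e_S)\ge1$.

Let $R\ne S$, and consider a nontrivial statement $\langle a,b|c\rangle$ entering $\Delta_P(e_R)$. If $A\cup B\subseteq c$, its defect is zero by Lemma 4.1(i). Otherwise $a\subseteq A$ and $b\subseteq B$, up to symmetry. The mass function $p(u,y_R)p(w,y_R)/p(y_R)$ is split for this statement and lies within $2/q$ of $p_{e_R}$. Lemma 5.1 gives $\Delta_P(e_R)\le12/q<2^{-\ell}$.

A small perturbation makes $P$ positive while keeping $\Delta_P(e_S)>1/2$ and $\Delta_P(e)<2^{-\ell}$ for every other anterior set $e$. So a certifying family contains all $2^m$ sets $e_S$. □

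In particular, at a tolerance of order $n^{-C}$, with $C>4$ fixed, the worst case requires $2^{\Theta(n/\log n)}$ moral graphs. Polynomially many suffice for all graphs only when the tolerance is $2^{-\Omega(n/\log n)}$.

## 6. Procedures based on marginal entropies

So far only statements implied by the graph have been checked. One might hope to do better by computing other informations, or entropy-based scores, and by choosing them adaptively. With unrestricted finite state spaces the exponential bound persists.

**THEOREM 6.1.** *Let $m\ge1$ and $\varepsilon>0$. There are a finite $G_m$-Markov distribution $P_0$ and finite distributions $P_S$, for $\varnothing\ne S\subseteq\{1,\dots,m\}$, such that:*

(i) *$\Delta_{P_S}(G_m)\ge1$;*

(ii) *the entropies of $X_a$ under $P_S$ and $P_0$ differ by at most $\varepsilon$, unless $a$ avoids $\{\alpha,\beta\}$ and meets exactly the loops indexed by $S$.*

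PROOF. Both vertices of a loop will carry the same variable, so we work with the index set $\Omega=\{\alpha,\beta,1,\dots,m\}$. Let $h_S(T)$, for $T\subseteq\Omega$, be the entropy function of the variables of Lemma 4.1, where $2/q\le\varepsilon$. By Möbius inversion there are unique real numbers $\mu_S(J)$, for $\varnothing\ne J\subseteq\Omega$, with
$$h_S(T)=\sum_{J\cap T\ne\varnothing}\mu_S(J).$$
This is the $I$-measure of Yeung (1991).

The conditional entropy of $Y_R$ given $(U,W)$ is the sum of $\mu_S(J)$ over the sets $J\subseteq\{1,\dots,m\}$ that meet $R$. It vanishes for all $R$, so $\mu_S(J)=0$ for every $J\subseteq\{1,\dots,m\}$. Also,
$$\iota(R):=I(U;W|Y_R)=\sum_{J\supseteq\{\alpha,\beta\},\ J\cap R=\varnothing}\mu_S(J).$$

Let $g_S(T)$ be the contribution to $h_S(T)$ of the sets $J\supseteq\{\alpha,\beta\}$. It equals $\iota(\varnothing)$ if $T$ meets $\{\alpha,\beta\}$, and $\iota(\varnothing)-\iota(T)$ otherwise. Since $S\ne\varnothing$, Lemma 4.1 gives $|g_S(T)|\le\varepsilon$ for $T\ne S$.

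Choose $\lambda\ge\max_{S,J}|\mu_S(J)|$. For the sets $J$ containing exactly one of $\alpha,\beta$, take independent finite variables $Z_J$ of entropy $\lambda$. Define $P_0$ by giving each index $\omega\in\Omega$ the list $(Z_J:\omega\in J)$. The loops are then functions of $(X_\alpha,X_\beta)$. Moreover, $X_\alpha$ and $X_\beta$ are independent given any collection of the $Z_J$. By Example 1, $P_0$ is $G_m$-Markov.

For $P_S$, repeat this construction with entropies $\lambda-\mu_S(J)$. Then append to each index its variable from an independent copy of the system in Lemma 4.1. The entropy functions of $P_S$ and $P_0$ differ by $g_S$, which gives (ii). The independent added variables do not change the defect in Lemma 4.1(iii), which gives (i). □

**COROLLARY 6.2.** *Consider a procedure that may adaptively request entropies $H(X_a)$ of an unknown finite distribution, each answered with an arbitrary error of at most $\varepsilon>0$. Suppose it must accept all $G_m$-Markov distributions and reject all those with $\Delta_P(G_m)\ge1$. If it is deterministic, it needs at least $2^m-1$ requests in the worst case. If it is randomized with error probability at most $1/3$, it needs at least $(2^m-1)/3$. With exact answers, $O(m)$ requests suffice.*

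PROOF. Answer every request with the entropy under $P_0$. Each answer is also legitimate for all but at most one of the $P_S$. For every $S$, a deterministic procedure must therefore make a request that is exceptional for $S$. A randomized procedure must do so with probability at least $1/3$. Summing over $S$ gives the lower bounds.

With exact answers, Remark 5.1 and Example 1 show that it is enough to check $O(m)$ statements of kind (a), together with the mutual independence of the loops given $(X_\alpha,X_\beta)$. This takes $O(m)$ entropies. □

## 7. Some open questions

Our distributions are discrete, and the lower bounds do not cover rules that are valid only for normal distributions. It would be useful to know whether Koster's reduction tolerates small errors uniformly over all nonsingular normal distributions, without a bound on the condition number.

Second, Theorem 5.3 gives a small defect when $L$ is well below $1/(n^2\delta)$, whereas the loops in Lemma 4.1 use about $\delta^{-2}$ values. We have not determined the critical exponent between these, nor the constant in the exponent of Theorem 5.4.

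Finally, the state spaces in Theorem 6.1 are very large. We do not know whether the binary lower bound of Theorem 5.4 extends to procedures with adaptive access to all marginal entropies.
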